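# Universal Coding in Order Structures and Galois Theory

Claude

*Autonomous unpublished manuscript*

***Abstract*—For the antitone distributions over a finite partial order, the one-letter minimax redundancy is the logarithm of an algebraic number $Z$. Over co-trees, $Z$ is a sum of radicals. We show that over trees, and also over orders of height two, every real algebraic number occurs as $Z$ up to a rational affine map, and every positive algebraic probability vector occurs as a conditional distribution of the universal predictor. Among the classes of orders defined by excluding one induced suborder, exactly those consisting of co-forests can be solved by radicals and equations of bounded degree.**

***Index Terms*—Universal coding, partial orders, trees, algebraic numbers, solvability by radicals.**

## I. Introduction

Throughout, $\Omega$ is a finite, non-empty partially ordered set, an *order* for short. Its elements are called *nodes*. The model $\mathcal P_a$ consists of the distributions with $P(a)\ge P(b)$ whenever $a\le b$. The minimax redundancy for coding one letter is, in nats,

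$$R_{\min}=\min_Q\max_{P\in\mathcal P_a}\mathrm D(P\|Q).$$

The unique minimizer $P^*$ is the *universal predictor* and $\kappa^*=-\ln P^*$ is the *universal code*. We put $Z=Z(\Omega)=\exp R_{\min}$.

An order is a *tree* if it has a least node, the *root*, and the nodes below any given node form a chain. A *co-tree* is a tree turned upside down, and a *co-forest* is a disjoint union of co-trees.

Ryabko, [1], found a formula for $P^*$ over a chain. Petersen and Topsøe, [2], gave a finite algorithm for co-trees, and Topsøe, [3], showed that the universal code is then a normalized isotone regression. In [3] it is also reported, from unpublished work with Harremoës, that Galois theory can rule out a finite algorithm for certain trees. The view is expressed there that co-trees mark the limit of what can be done. Two questions arise. How complicated can the exact solution become? And in what precise sense are co-trees the limit?

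The first question is answered by Theorem 4.1, the main result. For every order, $Z$ and the values of $P^*$ are algebraic. Conversely, every real algebraic number $\alpha$ gives rise to a tree with $Z=r+r'\alpha$, where $r$ and $r'>0$ are rational. Moreover, every positive algebraic probability vector is obtained by conditioning the universal predictor of some tree on a set of nodes. Thus, to solve the coding problem exactly for all trees, one must be able to express every real root of every rational polynomial. By Theorem 5.1, the same holds for orders of height two.

Theorem 6.1 answers the second question for classes defined by one excluded induced suborder. Such a class can be solved by radicals and equations of bounded degree if and only if all its members are co-forests. Solvability by radicals fails already for a lattice with seven nodes.

Galois theory has been applied to optimization before, e.g. by Bajaj, [4]. Liang, [5], showed that the optimal input distribution of a general channel has no algebraic solution. The coding problem for $\Omega$ is a capacity problem, but here there are no transition probabilities to adjust, since the only datum is an unweighted order. Realization theorems of the type proved below are known for equilibria of games, Bubelis [6], and for eigenvalues of trees, Salez [7].

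The preparatory Lemma 3.1 belongs to a known circle of results on polynomials with positive coefficients, cf. Handelman, [8]. A related interpolation lemma, with prescribed values and derivatives, is used in [9, Lemma 12.1] to realize algebraic numbers in connection with the Shannon capacity of graphs.

## II. Basics of universal coding

We write $a^\downarrow=\{b\mid b\le a\}$ and $f(x)=x\ln x$. A *lower set* is a non-empty $S\subseteq\Omega$ which contains $a^\downarrow$ whenever it contains $a$. The uniform distribution on $S$ is denoted $U_S$. Decomposition by level sets shows that $\mathcal P_a$ is the convex hull of the $U_S$, with $S$ a lower set.

A positive function $q$ on $\Omega$ is *feasible* if

$$\prod_{a\in S}q(a)\ge |S|^{-|S|}\quad\text{for every lower set }S. \tag{1}$$

A lower set for which equality holds is *tight*. The following is a form of the Kuhn–Tucker conditions, cf. [10, Theorem 4.5.1].

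*Lemma 2.1:* [Identification of $P^*$]. The function $q^*=ZP^*$ is the unique feasible function with minimal sum. If $q$ is feasible and is a non-negative combination of indicator functions of tight sets, then $q=q^*$.

*Proof:* Let $Q$ be a distribution and $z>0$. Then (1) holds for $zQ$ if and only if $\mathrm D(U_S\|Q)\le\ln z$ for all lower sets $S$. By convexity, this means that $\mathrm D(P\|Q)\le \ln z$ on all of $\mathcal P_a$. The first claim follows.

Let $q=\sum_S\mu_S1_S$ be as stated and let $q'$ be feasible. Then

$$\sum_a\big(q'(a)-q(a)\big)\ge\sum_a q(a)\ln\frac{q'(a)}{q(a)}=\sum_S\mu_S\sum_{a\in S}\ln\frac{q'(a)}{q(a)}\ge0 .$$

Hence $q$ has minimal sum. ∎

We record three consequences.

- The point $q^*$ is defined by a first-order formula in the ordered field of reals. By the Tarski–Seidenberg theorem, *$Z$ and all values of $P^*$ are algebraic*.
- By minimality, some set $S$ is tight for $q^*$. Hence $Z^{|S|}$ lies in the field generated by the values of $P^*$.
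- $Z$ is additive over disjoint unions of orders. Indeed, $f(x+y)\ge f(x)+f(y)$, so (1) need only be checked within each part.

For a co-tree, [3, Theorem 4.1] gives $q^*=\exp(-y^*)$, where $y^*$ is the unweighted isotone regression of

$$y_0(a)=f(|a^\downarrow|)-\sum_b f(|b^\downarrow|),$$

the sum running over the immediate predecessors $b$ of $a$. The values of $y^*$ are averages of $y_0$ over subsets of $\Omega$. Thus, *for a co-forest, every value of $q^*$ is a real root of a positive rational number*, and $Z$ is a sum of such radicals.

Our constructions use a rescaling of (1). For an integer $k\ge2$, put

$$\beta=\frac{(k+1)^{k+1}}{k^k},\qquad g(x)=x\ln\frac{\beta}{x}.$$

Note that $1<\ln(\beta/k)<1+1/k$. Write $u=\beta q$ and call $c(S)=\sum_{a\in S}\ln u(a)$ the *cost* of $S$. Then (1) reads

$$c(S)\ge g(|S|). \tag{2}$$

The function $g$ is concave and $g(k)=g(k+1)$. Therefore

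$$g(n)\le g(k)\quad\text{for all integers }n\ge1. \tag{3}$$

A lower set of cost $g(k)$ is tight if it has $k$ or $k+1$ nodes. This choice between two sizes allows us to give nodes exactly the weight $u=1$, at which they have no cost.

*Lemma 2.2:* [Filling]. Let $b\ge3$ be real and let $\xi$ be a random integer with $0\le\xi\le k/2$. There are a finite set $B$ and a random subset $Y\subseteq B$ such that $\xi+|Y|\in\{k,k+1\}$ and each element of $B$ belongs to $Y$ with probability $1/b$.

*Proof:* Take $|B|=\lceil b(k-\mathbb E\xi)\rceil$, which is at least $k+1$. Put $\delta=|B|/b-(k-\mathbb E\xi)$, so that $0\le\delta\le1$. Choose the total $\xi+|Y|$ to be $k+1$ with probability $\delta$ and $k$ otherwise. Then choose $Y$ uniformly among the subsets of the required size. This gives $\mathbb E|Y|=|B|/b$. ∎

## III. Basics of number fields

Let $K\subset\mathbb R$ be a number field. Denote its embeddings into $\mathbb C$ by $x\mapsto x^{(i)}$, with $x^{(1)}=x$. They extend linearly to $K_{\mathbb R}=K\otimes\mathbb R\cong\mathbb R^{r_1}\times\mathbb C^{r_2}$, in which $K$ is dense. Let $e_1\in K_{\mathbb R}$ have first coordinate $1$ and all other coordinates $0$.

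A positive $x\in K$ is *dominant* if $|x^{(i)}|<x$ for $i\ge2$. Then $x^E/(x^{(1)})^E\to e_1$ in $K_{\mathbb R}$ as $E\to\infty$. A dominant $\theta$ is *admissible* if its conjugates $\theta^{(i)}$ are distinct and $\theta^{(i)}\notin[0,\infty)$ for $i\ge2$. These conditions define a non-empty open subset of $K_{\mathbb R}$, so admissible elements exist.

*Lemma 3.1:* Let $\theta\in K$ be admissible and let $\gamma\in K$ be positive. For every sufficiently large $J$, the following statements hold.

(i) For all sufficiently large integers $E$, there are positive rationals $a_0,\dots,a_J$ with

$$a_0\theta^E+\sum_{j=1}^Ja_j\theta^{-j}=\gamma,\qquad Ea_0\theta^E=\sum_{j=1}^Jja_j\theta^{-j}. \tag{4}$$

(ii) Every positive $x\in K$ with $x/x^{(1)}$ sufficiently close to $e_1$ is a combination of $\theta^{-1},\dots,\theta^{-J}$ with positive rational coefficients.

*Proof:* Let $\Gamma_J\subset K_{\mathbb R}^2$ be the convex cone generated by $\xi_j=(\theta^{-j},j\theta^{-j})$ for $1\le j\le J$, and let $\Gamma=\bigcup_J\Gamma_J$. Consider a non-zero real linear functional

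$$\phi(x,y)=\sum_i\big(b_ix^{(i)}+c_iy^{(i)}\big)$$

which is non-negative on $\Gamma$. The series $\sum_{j\ge1}\phi(\xi_j)z^j$ represents a rational function. Its poles are precisely those $\theta^{(i)}$ for which $(b_i,c_i)\ne(0,0)$.

The coefficients of the series are non-negative, so by Pringsheim's theorem its radius of convergence is a pole. The only positive conjugate is $\theta$, so the radius is $\theta$. The other conjugates have smaller modulus and therefore are not poles. Hence $\phi(x,y)=b_1x^{(1)}+c_1y^{(1)}$, with $b_1+jc_1\ge0$ for all $j\ge1$. In particular, $c_1\ge0$ and $b_1+c_1\ge0$. It follows that $\phi(x,y)>0$ whenever $0<x^{(1)}<y^{(1)}$.

By the separation theorem, every such point $(x,y)$ is interior to $\Gamma$. Surrounding it by a simplex in $\Gamma$, we see that it is interior to $\Gamma_J$ for large $J$.

An interior point of a finitely generated cone is a combination of all the generators with positive coefficients. If the point and the generators have coordinates in $K$, the coefficients solve a rational linear system, so they may be chosen rational.

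For (i), choose positive rationals $a_0=a_0(E)$ such that the real number $Ea_0\theta^E$ tends to $2\gamma$. In $K_{\mathbb R}^2$,

$$(\gamma-a_0\theta^E,\ Ea_0\theta^E)\to(\gamma,\ 2\gamma^{(1)}e_1).$$

The limit is interior to $\Gamma_J$ for large $J$, and (4) follows.

For (ii), note that $(e_1,2e_1)$ is interior to $\Gamma_J$ for large $J$. Projecting, we find that $e_1$ is interior to the cone generated by $\theta^{-1},\dots,\theta^{-J}$. ∎

*Lemma 3.2:* Let $p_1,\dots,p_n$ be positive algebraic numbers. There are a number field $K\subset\mathbb R$ containing them and elements $\theta,\eta\in K$ such that $\theta$ and all $\eta/p_i$ are admissible, while all $\eta/(p_i\theta)$ are dominant and smaller than $\theta$.

*Proof:* Choose $\delta\in K_0=\mathbb Q(p_1,\dots,p_n)$ which is positive, but negative under every other real embedding of $K_0$. Put $K=K_0(\sqrt\delta)$. Every real embedding of $K$ fixes $K_0$ and hence keeps the $p_i$ positive. Choose an admissible $\theta$.

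Consider a point of $K_{\mathbb R}$ with a large first coordinate, with the other real coordinate (if there is one) negative, and with generic complex coordinates. In the role of $\eta$, it satisfies the admissibility and dominance conditions. These conditions are open, so some $\eta\in K$ satisfies them. Finally, multiply $\eta$ by a small positive rational. ∎

For negative results we use the following notion. A number is *$d$-solvable* if it lies in a field obtained from $\mathbb Q$ in finitely many steps, each adjoining either a radical of any order or a root of a polynomial of degree at most $d$. The next lemma is classical in substance.

*Lemma 3.3:* Let $\phi\in\mathbb Q[X]$ be irreducible of prime degree $N\ge5$, with Galois group $G$. Assume that $\phi$ has exactly three real roots, or that $|G|$ does not divide $N(N-1)$. Then no root of $\phi$ is $d$-solvable for $d<N$.

*Proof:* Suppose that a root is $d$-solvable, and pass to the normal closure of the tower of fields involved. Its Galois group has a subnormal series whose factors are solvable or are subgroups of $S_d$. Thus every non-abelian composition factor of $G$ has order dividing $d!$, hence prime to $N$.

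A minimal normal subgroup of $G$ is transitive, as $N$ is prime, and it is a product of isomorphic simple groups. By the above, and since $N^2\nmid|G|$, it is cyclic of order $N$. Hence $G$ lies in the affine group of $\mathbb Z/N$. That group has order $N(N-1)$, and only its identity fixes three points. Both assumptions are thereby contradicted, the first through complex conjugation. ∎

## IV. Algebraic numbers from trees

*Theorem 4.1:*

(a) For every real algebraic number $\alpha$, there is a finite tree with $Z=r+r'\alpha$, where $r$ and $r'>0$ are rational, and with all values of $P^*$ in $\mathbb Q(\alpha)$.

(b) Let $(p_1,\dots,p_n)$ be a probability vector with positive entries. There is a finite tree with pairwise incomparable nodes $a_1,\dots,a_n$ such that

$$P^*\big(a_i\mid\{a_1,\dots,a_n\}\big)=p_i\qquad(1\le i\le n)$$

if and only if all $p_i$ are algebraic.

Thus *the fields $\mathbb Q(Z)$ of trees are exactly the real number fields, and the differences $\kappa^*(a)-\kappa^*(b)$ of code lengths in trees are exactly the logarithms of the positive algebraic numbers.*

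The proof translates a system of equations into a tree. Let $J$ and $E$ be positive integers with

$$J!\mid E,\qquad E/J>2+8J\ln(E+2). \tag{5}$$

For fixed $J$, every large multiple of $J!$ will do. A *network* consists of positive reals $\theta_0,\dots,\theta_n$, where $n\ge0$, and positive rationals $A_{ij}$, for $0\le i\le n$ and $1\le j\le J$. With $v_0=\theta_0^E$ and $v_i=(\theta_i/\theta_0)^E$ for $i\ge1$, they are required to satisfy

$$v_0=\sum_{i=1}^nv_i+\sum_jA_{0j}\theta_0^{-j},\qquad v_i=\sum_jA_{ij}\theta_i^{-j}\quad(i\ge1). \tag{6}$$

The *value* of the network is

$$\Sigma=\sum_{i=0}^n\Big(v_i+\sum_j\frac EjA_{ij}\theta_i^{-j}\Big).$$

*Lemma 4.1:* [Realization]. For every network there is a finite tree with these properties:

- $Z=r+r'\Sigma$, with $r$ and $r'>0$ rational;
- all values of $q^*$ lie in $\mathbb Q(\theta_0,\dots,\theta_n)$;
- for some pairwise incomparable nodes $a_1,\dots,a_n$, the values $q^*(a_i)$ are proportional to $1/\theta_i$.

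*Proof:* We may assume that the $A_{ij}$ are integers. To see this, let $M$ be a common denominator. Multiply every $\theta_i$ by $M$, multiply $A_{0j}$ by $M^{E+j}$ and $A_{ij}$, for $i\ge1$, by $M^j$, and list each index $i\ge1$ exactly $M^E$ times. This preserves (6) and multiplies $\Sigma$ by $M^E$.

Let $L$ be a large multiple of $2E$. Limits below refer to $L\to\infty$, with the network fixed. Put

$$\rho=\prod_{j=1}^J\Big(\frac Ej+1\Big)^2\Big(\frac Ej+2\Big)^2,\qquad k=\rho L,\qquad\lambda=\Big(\frac\beta L\Big)^L,$$

with $\beta$ and $g$ as in Section II. The number $\lambda$ is rational, and

$$\ln\lambda=L(1+\ln\rho)+O(1),\qquad\ln\beta=O(\ln L).$$

We build the tree and the function $u=\beta q$ together.

*Skeleton and legs.* The *skeleton* consists of a root $s_0$ with immediate successors $s_1,\dots,s_n$. Put $u(s_i)=\lambda v_i$. For each pair $(i,j)$, define the integers

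$$w=E/j,\qquad m=w+|s_i^\downarrow|,\qquad\ell=Lm,\qquad C=m^{\ell/w}.$$

On $s_i$, erect $CA_{ij}$ chains of $w$ nodes each, the *legs*. Give each of their nodes the value

$$u_{ij}=\lambda\theta_i^{-j}/C .$$

The top node $t$ of a leg is a *terminal*. The product of $u$ over $t^\downarrow$ is $\lambda^mC^{-w}=(\beta/\ell)^\ell$, so

$$c(t^\downarrow)=g(\ell). \tag{7}$$

Attach $\ell-m$ leaves with $u=1$ to $t$. Let $S_t$ consist of $t^\downarrow$ and these leaves. Then $|S_t|=\ell$, and $S_t$ is tight by (7).

Since $m\le2w$ and $\rho\ge m^2$, we have $\ln u_{ij}\ge L+O(1)$. Hence, for large $L$,

$$u\ge\beta\quad\text{on the skeleton and the legs}. \tag{8}$$

By (5), $2(1+\ln\rho)<E/J<m$. Hence, for large $L$,

$$c(s_i^\downarrow)\le\ell\quad\text{for all }i\text{ and all occurring }\ell. \tag{9}$$

*Brooms.* Fix a terminal $t$ with parameters $i,j,m,\ell$. The integer $y=k/\ell=\rho/m$ does not depend on $L$, and $y\ge\sqrt\rho\ge m>10$. Define $b$ by $\ell\ln b=g(k)-g(\ell)$. Then

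$$b=\frac1y\Big(\frac\beta k\Big)^{y-1}\longrightarrow\ b_\infty=\frac{e^{y-1}}y .$$

Thus $b$ is rational, whereas $b_\infty$ is irrational.

We have $\ln b_\infty>2\ln y\ge\ln\rho$. For any occurring $\ell'=Lm'$, the derivative $g'(\ell')=\ln(\beta/\ell')-1$ tends to $\ln(\rho/m')$. Hence, for large $L$,

$$b\ge3\quad\text{and}\quad\ln b\ge g'(\ell')>0\quad\text{for all occurring }\ell'. \tag{10}$$

Finitely many of the positive multiples of $b_\infty$ meet every arc of length $1/(2b_\infty)$ in $\mathbb R/\mathbb Z$. For large $L$, the same multiples of $b$ meet every arc of length $1/b$. As $u_{ij}\to\infty$, we may therefore write

$$u_{ij}=\mu+\nu b+\nu'b^2,\qquad 0\le\mu\le1, \tag{11}$$

with positive integers $\nu$ and $\nu'$.

On $t$, erect $\nu$ chains of $\ell$ nodes with $u=b$, and $\nu'$ chains of $\ell/2$ nodes with $u=b^2$. These chains are the *handles*. Each has cost $g(k)-g(\ell)$.

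For each handle, define a random *core* as follows. It contains $t^\downarrow$ and the handle. With probability

$$p=\frac{1-\mu}{u_{ij}-\mu}\in[0,1]$$

it also contains all the leaves attached to $t$, and otherwise none of them. The core has at most $2\ell\le k/2$ nodes. Apply Lemma 2.2, with $\xi$ the size of the core and with the handle's value $b$ or $b^2$ as parameter. Attach the resulting set $B$ to the top of the handle, as leaves with $u=1$. The core together with $Y$ is a random lower set of cost $g(k)$ and of size $k$ or $k+1$. It is therefore tight.

This is done for every terminal and completes the tree. All nodes have non-negative cost.

*Feasibility.* We verify (2) for an arbitrary lower set $S$.

If $S$ contains a complete handle, then $c(S)\ge g(k)$, and (3) applies. If $S$ contains no terminal, then (8) gives $c(S)\ge|S|\ln\beta\ge g(|S|)$.

In the remaining case, choose a terminal $t\in S$ whose parameter $\ell$ is largest, and put $\sigma=g'(\ell)>0$. By concavity,

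$$g(|S|)\le g(\ell)+\sigma(|S|-\ell)\le g(\ell)+\sigma|S\setminus S_t| .$$

By (7), $c(S\cap S_t)=g(\ell)$. It thus suffices to split $S\setminus S_t$ into pieces whose average cost per node is at least $\sigma$.

For each further terminal $t'\in S$, with parameter $\ell'\le\ell$, take as one piece the nodes of $S\cap S_{t'}$ outside the skeleton. This piece has at most $\ell'$ nodes. By (7) and (9), its cost is at least

$$g(\ell')-\ell'=\ell'g'(\ell')\ge\ell'\sigma .$$

Every node left over belongs to the skeleton, a leg or a handle. By (8) and (10), it costs at least $\sigma$. This proves (2).

*Decomposition.* For each terminal $t$, give $S_t$ the weight $\mu$ from (11). For each handle, distribute a total weight equal to its $u$-value according to the law of its random tight set. We compute the total weight received by each node.

- A handle node receives its $u$-value. A leaf on top of a handle receives $1$, by Lemma 2.2.
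- A leaf attached to a terminal receives $\mu+p(u_{ij}-\mu)=1$.
- A leg node receives $u_{ij}$, by (11).
- The legs standing on $s_i$ together carry the weight $\lambda\sum_jA_{ij}\theta_i^{-j}$. By (6), every $s_i$, including the root, receives $\lambda v_i$.

Thus $u$ is a non-negative combination of indicator functions of tight sets. By Lemma 2.1, $q^*=u/\beta$.

The skeleton and the legs contribute exactly $\lambda\Sigma$ to the sum of $u$, and all other values of $u$ are rational. This gives the first two properties. For the third, let $a_i$ be a node of a leg on $s_i$ with $j=1$. For these legs, $C$ does not depend on $i\ge1$. ∎

*Proof of Theorem 4.1:* For (a), put $K=\mathbb Q(\alpha)$ and add an integer to $\alpha$ to obtain some $\gamma>0$. Choose an admissible $\theta\in K$. Then choose $J$, $E$ and $a_0,\dots,a_J$ satisfying (4) and (5). The data

$$n=0,\qquad\theta_0=\theta,\qquad A_{0j}=\frac{ja_j}{Ea_0}$$

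form a network of value $\gamma/a_0$. Apply Lemma 4.1.

In (b), necessity was noted in Section II. For sufficiency, take $\theta$ and $\eta$ from Lemma 3.2, and put $\theta_0=\theta$ and $\theta_i=\eta/p_i$. Fix $J$ so large that Lemma 3.1(ii) holds for each of $\theta_0,\dots,\theta_n$.

Consider the elements $v_1,\dots,v_n$ and $v_0-\sum_{i\ge1}v_i$ of $K$. By Lemma 3.2, each is positive for large $E$, and each, divided by its first coordinate, tends to $e_1$ as $E\to\infty$. So for a large $E$ satisfying (5), there are positive rationals $A_{ij}$ satisfying (6). Lemma 4.1 now provides nodes with $q^*(a_i)$ proportional to $p_i/\eta$. ∎

## V. Algebraic numbers from orders of height two

An order has *height at most two* if it contains no chain of three nodes.

*Theorem 5.1:* Both parts of Theorem 4.1 remain true with orders of height two in place of trees.

*Proof:* Suppose that we are given a finite set $V$, a family of $m$-element subsets $X\subseteq V$ called *edges*, and a positive function $v$ on $V$ such that

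$$\prod_{a\in X}v(a)=1\ \text{ for every edge }X,\qquad v=\sum_X\mu_X1_X\ \text{ with all }\mu_X>0. \tag{12}$$

Let $k$ be a large multiple of $m$. Put $\lambda=(\beta/k)^{k/m}$, a rational number exceeding $e^{k/m}$. Take $V$ as the set of minimal nodes, with $u=\lambda v$. For large $k$, we have $u\ge\beta$ on $V$ and $\lambda\mu_X\ge3$ for all $X$. Every edge has cost $g(k)$.

For each edge $X$, apply Lemma 2.2 with $\xi=m$ and $b=\lambda\mu_X$. Add the resulting set $B$ as maximal nodes with $u=1$, each lying above precisely the nodes of $X$.

A lower set which contains a new node contains an edge, so it satisfies (2) by (3). A subset of $V$ satisfies (2) since $u\ge\beta$ on $V$. For each edge, distribute the weight $\lambda\mu_X$ according to the law of the random tight set $X\cup Y$. This reproduces $u$. By Lemma 2.1, $q^*$ equals $\lambda v/\beta$ on $V$ and $1/\beta$ elsewhere.

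We next produce (12) from (4). Put $m=(E+J)!$. Choose an integer $M$ such that all $n_j=Ma_j$ are integers, each at least $m$. Let $V$ be the disjoint union of sets $V_0,\dots,V_J$ with $|V_j|=n_j$. Put $v=\theta^E$ on $V_0$ and $v=\theta^{-j}$ on $V_j$ for $j\ge1$.

The edges of type $j$ are all sets consisting of $mj/(E+j)$ points of $V_0$ and $mE/(E+j)$ points of $V_j$. The product of $v$ over such a set is $1$. Spread the total weight

$$\frac{(E+j)\,n_j\theta^{-j}}{mE}$$

evenly over the edges of type $j$. A point of $V_j$ then receives $\theta^{-j}$. By (4), a point of $V_0$ receives $\sum_jjn_j\theta^{-j}/(En_0)=\theta^E$. Thus (12) holds, and the sum of $v$ is $M\gamma$.

Choosing $\gamma$ and $\theta$ as in the proof of Theorem 4.1(a), we obtain (a).

For (b), carry out this construction for each of the admissible numbers $\eta/p_i$ of Lemma 3.2, with $\gamma=1$ and with common $J$ and $E$. The disjoint union again satisfies (12). On the set $V_1$ of its $i$th part, $v=p_i/\eta$. ∎

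## VI. Algorithmic aspects

Consider algorithms which start from rational numbers and use finitely many arithmetic operations, comparisons, radicals of any order and solutions of equations of degree at most $d$. They produce only $d$-solvable numbers. The algorithm for co-trees is of this kind if one works with probabilities instead of code lengths, since averages then become geometric means. We now determine how far such algorithms can reach.

For an order $F$, call $\Omega$ *$F$-free* if no subset of $\Omega$, with the induced order, is isomorphic to $F$. Let $\mathsf V$ consist of one node below two incomparable nodes. The $\mathsf V$-free orders are the co-forests.

*Theorem 6.1:* Let $F$ be a finite order.

(a) If $F$ is isomorphic to an induced suborder of $\mathsf V$, then $Z$ and all values of $P^*$ are expressible by real radicals for every $F$-free order.

(b) Otherwise, for every $d$ there is an $F$-free order for which $Z$, and at least one value of $P^*$, is not $d$-solvable.

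Two more families of examples are needed. In both proofs, $\mathrm v_p$ is the $p$-adic valuation. We use the fact that the denominator of a slope of a Newton polygon divides the degree of some irreducible factor over $\mathbb Q$, and hence the order of the Galois group.

Let $\mathsf M_m$ be the lattice with a bottom, a top and $m$ pairwise incomparable middle nodes.

*Lemma 6.1:* For every $d$, there is an $m$ such that $Z(\mathsf M_m)$ is not $d$-solvable.

*Proof:* Let $\ell$ be a large even integer. By Bertrand's postulate, there is a prime $N$ between $\ell e^\ell/\sqrt2$ and $\sqrt2\,\ell e^\ell$. Put $n=N+\ell$, $m=n-2$ and $w=\ell-1$, so that $m-w=N-1$. Consider

$$\phi(X)=X^{N-\ell}(mX^\ell-w)-h,\qquad h=(N-1)(\ell/n)^n .$$

By Descartes' rule, $\phi$ has exactly one positive root $x$ and at most two negative roots.

For fixed $\tau>0$, the number $X_\tau=(\tau w/m)^{1/\ell}$ tends to $1/e$ as $\ell\to\infty$. If $\tau\ne1$, then

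$$\phi(X_\tau)+h=(\tau-1)wX_\tau^{N-\ell}$$

eventually has modulus at least $3^{-n}$, whereas $h=o(3^{-n})$. Hence $X_1<x<X_\tau$ eventually, for every $\tau>1$. This gives

$$|\ell\ln(1/x)-\ell|\le\tfrac12\ln2+o(1). \tag{13}$$

As $\phi+h$ is an odd function, we also find $\phi(-X_{1/2})>0$. So $\phi$ has exactly three real roots.

Define $q$ at the bottom, at the middle nodes and at the top by

$$\frac{x^{-w}}\ell,\qquad\frac x\ell,\qquad\varepsilon=\frac{(\ell/n)^nx^{1-N}}\ell,$$

respectively. The whole order and all lower sets of size $\ell$ are tight. On proper lower sets, $\sum_{a\in S}\ln q(a)$ is an affine function of $|S|$. By convexity of $f$, feasibility therefore need only be checked at the sizes $\ell\pm1$. There it reads

$$(1+1/w)^w\le1/x\le(1+1/\ell)^{\ell+1}. \tag{14}$$

The logarithms of the two bounds, multiplied by $\ell$, are $\ell\mp\frac12+o(1)$. So (14) follows from (13).

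Give the whole order the weight $\varepsilon$. Spread the weight $x^{-w}/\ell-\varepsilon$, which is positive for large $\ell$, evenly over the lower sets of size $\ell$. This reproduces $q$ provided that

$$mx=wx^{-w}+(N-1)\ell\varepsilon, \tag{15}$$

and (15) is the equation $\phi(x)=0$. Hence $q=q^*$.

Let $p$ be a prime factor of the odd number $n$. Then $p\nmid m\ell$, and

$$-\mathrm v_p(h)=n\,\mathrm v_p(n)-\mathrm v_p(N-1)>0 .$$

So the Newton polygon of $\phi$ is one segment, of slope $-\mathrm v_p(h)/N$. Modulo $N$, the numerator equals $\ell\,\mathrm v_p(n)-\mathrm v_p(N-1)$. As $n<3^\ell$ for large $\ell$, this number lies strictly between $0$ and $\ell^2$, and $\ell^2<N$. Hence $\phi$ is irreducible. By Lemma 3.3, $x$ is not $d$-solvable for $d<N$.

Finally, (15) shows that $Z$ is a rational linear combination of $x$ and $x^{-w}$, with a positive coefficient of $x$. So $x$ has degree at most $\ell<N$ over $\mathbb Q(Z)\subseteq\mathbb Q(x)$. As $N$ is prime, $\mathbb Q(Z)=\mathbb Q(x)$. ∎

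The same formulas work for $\ell=2$ and $N=m=5$, where

$$\phi(X)=5X^5-X^3-4(2/7)^7 .$$

Here $1/\sqrt5<x<1/2$, so (14) holds and the weights are positive. Further, $\phi(-1/3)>0$ and $\mathrm v_7(h)=-7$. Thus $\phi$ is an irreducible quintic with three real roots, and its Galois group is $S_5$. The universal predictor of the seven-node lattice $\mathsf M_5$ cannot be expressed by radicals.

An order has *width at most two* if it has no three pairwise incomparable nodes.

*Lemma 6.2:* For every $d$, there is an order of width two for which $Z$ is not $d$-solvable.

*Proof:* Fix a prime $N=2h+1>\max(d,3)$, and let $\ell>N$ be a large prime. Start with a chain $o_1<o_2$. Above it place two mutually incomparable chains of $\ell-2$ nodes each, the *branches*. Above both branches place a chain of $N$ nodes. There are $n=2\ell-2+N$ nodes in all.

Let $z>1$ be the unique root in $(1,\infty)$ of

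$$\psi(X)=(X-1)^N-\zeta X^h,\qquad\zeta=(27/2)^h\,\ell^{2\ell}/n^n .$$

Put $t=\sqrt{z/54}$ and $\varepsilon=2t-1/(27t)$. Then $27t\varepsilon=z-1$, and $\psi(z)=0$ becomes

$$27t\,\varepsilon^N=\ell^{2\ell}/n^n. \tag{16}$$

As $\ell\to\infty$, we have $t\to54^{-1/2}$, and $\varepsilon\to0$ exponentially fast.

Define $q(o_1)=1$ and $q(o_2)=1/(27t)$, and put $q=\varepsilon$ on the top chain. For a branch node $a$ with $|a^\downarrow|=i$, put $q(a)=t$ if $i=3$, and $q(a)=(i-1)^{i-1}/i^i$ if $i\ge4$. Then $\{o_1\}$ is tight, and so is $a^\downarrow$ for every branch node $a$. By (16), the whole order is tight.

Three kinds of lower sets remain to be checked. Note that $q(o_2)\to0.272\ldots$

- The set $\{o_1,o_2\}$ requires $q(o_2)\ge1/4$, which holds.
- A union $a^\downarrow\cup b^\downarrow$ from the two branches, with $|a^\downarrow|=i$ and $|b^\downarrow|=j$, requires $\ln q(o_2)\le f(i+j-2)-f(i)-f(j)$. The right side increases in $i,j\ge3$, so it is at least $\ln(256/729)$. This suffices.
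- A set obtained by deleting some nodes of the top chain satisfies (1), because $1/\varepsilon\ge en$ and $f'\le\ln(en)$ on $[1,n]$.

Give the whole order the weight $\varepsilon$ and $\{o_1\}$ the weight $1-q(o_2)$. For each branch node $a$, with immediate successor $a^+$, give $a^\downarrow$ the weight $q(a)-q(a^+)$. For large $\ell$ these weights are positive, since $54^{-1/2}>27/256$ and $\varepsilon<1/(e\ell)$. They reproduce $q$. In particular, $o_2$ receives $2(t-\varepsilon)+\varepsilon=1/(27t)$. Thus $q=q^*$, and

$$Z-2(N+1)t+\frac{N-1}{27t}\in\mathbb Q .$$

So $t$ is at most quadratic over $\mathbb Q(Z)$. It is therefore enough to show that $z$ is not $d$-solvable.

Since $\ell\nmid n$, we have $\mathrm v_\ell(\zeta)=2\ell$. The $\ell$-adic Newton polygon of $\psi(X+1)$ is one segment, of slope $-2\ell/N$. Hence $\psi$ is irreducible.

Since $n$ and $\ell$ are odd, $\mathrm v_2(\zeta)=-h$. The $2$-adic Newton polygon of $\psi$ has vertices $(0,0)$, $(h,-h)$ and $(N,0)$. Its second slope is $h/(h+1)$, so $h+1$ divides the order of the Galois group. But $h+1\ge3$ does not divide $N(N-1)=2h(2h+1)$, which is congruent to $2$ modulo $h+1$. Lemma 3.3 applies. ∎

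*Proof of Theorem 6.1:* In case (a), every $F$-free order is a co-forest, and the claim was noted in Section II.

In case (b), $F$ has at least three nodes, and some three of them induce an order $G$ different from $\mathsf V$. This is clear if $|F|=3$. If $|F|\ge4$ and all triples induced $\mathsf V$, take $o<a,b$ with $a$ and $b$ incomparable, and a fourth node $o'$. The triple $\{o',a,b\}$ forces $o'<a$. Then $\{o,o',a\}$ has a greatest node, a contradiction.

Every $G$-free order is $F$-free. There are four possibilities for $G$.

| $G$ | $G$-free orders used | Reference |
|---|---|---|
| $\mathsf V$ turned upside down | trees | Theorem 4.1 |
| three-node chain | orders of height two | Theorem 5.1 |
| two-node chain and an isolated node | the lattices $\mathsf M_m$ | Lemma 6.1 |
| three incomparable nodes | orders of width two | Lemma 6.2 |

In the first two rows, take for $\alpha$ a real root of $X^N-4X+2$, with $N>\max(d,3)$ prime. This polynomial is irreducible by Eisenstein's criterion and has exactly three real roots, so Lemma 3.3 applies.

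In all four rows, we thus obtain an order for which $Z$ is not $d$-solvable. Since a power of $Z$ lies in the field generated by the values of $P^*$, some value of $P^*$ is not $d$-solvable either. ∎

If Schanuel's conjecture is true, admitting exponentials and logarithms does not help. Under that conjecture, an algebraic number which can be built from $\mathbb Q$ by these functions and arithmetic is expressible by radicals, cf. Chow, [11, Section 3]. None of the theorems above depends on the conjecture.

## VII. Conclusions

Reversing the direction of the order takes universal coding from one arithmetic extreme to the other. Co-trees require only radicals, whereas trees produce every real number field. Among classes defined by one excluded suborder, the boundary of exact solvability lies at the co-forests, which confirms the view expressed in [3] in a precise form.

The results concern exact computation and place no limit on numerical approximation. The orders built in Sections IV and V are very large, and we have not tried to minimize them. For the last two rows of the table we have proved unsolvability only. Whether the corresponding classes also produce every real number field remains open, as does the classification when several suborders are excluded.
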